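# A Short Proof of the Best Piecewise-Linear Approximation Theorem for the Two-Term Log-Sum-Exp Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsiung, Kim, and Boyd showed that, for each $r\ge 3$, the function $\log(e^{y_1}+e^{y_2})$ has unique best $r$-term piecewise-linear (PWL) convex lower and upper approximations in the uniform norm on $\mathbf{R}^2$. Both come from the best lower approximation of $\log(1+e^x)$, which has symmetric coefficients, tangent inner segments, and equal errors at its break points. We give a short, self-contained proof of the whole result.

The proof views the slopes of an approximation as a partition of $[0,1]$, and compares the error at each break point with the gap between the binary entropy function and one of its chords. A single extremal choice produces a partition with equal gaps. A single comparison then shows that every other approximation is strictly worse.

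**Key words:** Binary entropy, conjugate function, log-sum-exp function, piecewise-linear approximation, robust geometric programming.

## 1 Introduction

### 1.1 The two-term log-sum-exp function

Define $\mathbf{lse}:\mathbf{R}^2\to\mathbf{R}$ and $\phi:\mathbf{R}\to\mathbf{R}$ by

$$\mathbf{lse}(y_1,y_2)=\log(e^{y_1}+e^{y_2}),\qquad \phi(x)=\log(1+e^x),$$

so that

$$\mathbf{lse}(y_1,y_2)=y_1+\phi(y_2-y_1). \tag{1}$$

Hsiung, Kim, and Boyd [HKB08] approximate a robust geometric program by a robust linear program, using piecewise-linear (PWL) bounds on $\mathbf{lse}$. Their main theorem (Proposition 1 of that paper, with its Corollary 1) identifies the best bounds with a given number of terms. It is restated without proof, and applied to aircraft design, in [SBH18].

The proof in [HKB08, Appendix E], the only one we know of for the full statement, has eight lemmas. It obtains a minimizer by compactness, and shows that its errors are equal by passing a perturbation from segment to segment in both directions. A further perturbation gives tangency, and a recursion gives uniqueness.

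### 1.2 Equal-error partitions

Balancing the errors of the pieces is a classical principle in segmented approximation; see, *e.g.*, [Law64, MNSS89]. Rossi, Tarim, Prestwich, and Hnich [RTPH13, Theorem 4] state it for tangent lower bounds on a class of convex functions that contains $\phi$. They argue by moving one tangent at a time, and do not prove existence or uniqueness.

Closer to our argument is the work of Liu [Liu24] on chords of a concave function over a compact interval. Liu uses continuity and monotonicity of the chord error, shows by repeated sweeps that an optimal partition has equal errors, and obtains uniqueness by comparing two partitions. Equal-value partitions also arise in fair division, where their existence has been derived from monotonicity [HR23, Lemma 4.3] and from the Borsuk–Ulam theorem [SS17, Appendix A].

We use two other known ideas. The conjugate of log-sum-exp is negative entropy [BV04, §3.3], and conjugation exchanges approximation by tangents with approximation by chords [Rot92, BY11].

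### 1.3 Brief overview and outline

We construct the answer first, and then compare it with an arbitrary competitor. Two observations keep this short.

- Among the partitions whose chord errors are *nondecreasing*, one that lies furthest to the right has *equal* errors. The verification moves one point once, so the propagated perturbations of [HKB08] and the sweeps of [Liu24] are not needed. The device is in the spirit of Perron's method of maximal subsolutions.
- One inequality about chords applies at every break point of a competitor, whether or not its segments are tangent. With its equality case, it gives optimality and uniqueness together. We therefore need neither an existence theorem for minimizers nor a perturbation argument for tangency.

Our contribution is this proof. The equal-error principle and the comparison of partitions belong to the work cited above, but we prove what we use, and assume no result from those papers.

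In §2 we set up the correspondence between tangents and chords. We state the theorem in §3, work out two small cases in §4, and conclude in §5. Appendix A contains the proofs.

## 2 Tangents and chords

### 2.1 Tangents of $\phi$

The *binary entropy*

$$H(s)=-s\log s-(1-s)\log(1-s),\qquad H(0)=H(1)=0,$$

is continuous and strictly concave on $[0,1]$. For fixed $x$, the derivative of $sx+H(s)$ vanishes at $s=e^x/(1+e^x)=\phi'(x)$, where the value is $-\log(1-s)=\phi(x)$. Thus

$$\phi(x)=\max_{0\le s\le 1}\,\bigl(sx+H(s)\bigr),\quad\text{attained only at } s=\phi'(x). \tag{2}$$

The line $x\mapsto sx+H(s)$ therefore lies below $\phi$. It is tangent to $\phi$ if $0<s<1$, and is an asymptote if $s=0$ or $s=1$. In either case it cannot be raised, so for $0\le s\le 1$,

$$sx+b\le\phi(x)\ \text{ for all } x\quad\Longleftrightarrow\quad b\le H(s). \tag{3}$$

For a point $(x,w)\in\mathbf{R}^2$, let $L_{x,w}(s)=w-sx$. This affine function of $s$ is the intercept of the line through $(x,w)$ with slope $s$. Subtracting $w$ from (2) gives

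$$\phi(x)-w=\max_{[0,1]}\,(H-L_{x,w}),\quad\text{attained only at } s=\phi'(x). \tag{4}$$

### 2.2 Chords of $H$

For $0\le p\le q\le 1$, define the *gap* of $[p,q]$ as

$$\Delta(p,q)=\max_{0\le t\le 1}\Bigl(H\bigl((1-t)p+tq\bigr)-(1-t)H(p)-tH(q)\Bigr).$$

Since $H$ is uniformly continuous, $\Delta$ is continuous. Also $\Delta(p,p)=0$.

For $p<q$, the *chord* $C_{p,q}$ is the affine function that agrees with $H$ at $p$ and $q$. By strict concavity, $H-C_{p,q}$ is positive on $(p,q)$ and negative on $[0,1]\setminus[p,q]$. Hence

$$0<\Delta(p,q)=\max_{[0,1]}\,(H-C_{p,q}),\quad\text{attained only in }(p,q). \tag{5}$$

An *$n$-partition* is a sequence $0=a_0\le a_1\le\cdots\le a_n=1$, with repetitions allowed. Its gaps are the numbers $\Delta(a_{i-1},a_i)$, $i=1,\ldots,n$.

## 3 Best PWL approximations

### 3.1 Definitions

We use the terminology of [HKB08]. A convex function on $\mathbf{R}^m$ is *$r$-term PWL* if it is affine on each of $r$ sets that cover $\mathbf{R}^m$ and have nonempty, pairwise disjoint interiors. Such a function $g$ is the maximum of its affine pieces, which for $m=1$ are called *segments* and meet at *break points*.

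We call $g$ a *lower approximation* of $f$ if $g\le f$ everywhere, and an *upper approximation* if $g\ge f$ everywhere. Its *error* is $\sup|f-g|$. It is *best* if no $r$-term PWL convex approximation from the same side has smaller error.

### 3.2 The univariate problem

The following statement contains all of [HKB08, Proposition 1].

**Proposition 1.** *Let $r\ge 2$. Exactly one $(r-1)$-partition has all its gaps equal. It satisfies $0=a_0<a_1<\cdots<a_{r-1}=1$. Let $\epsilon$ be its common gap, let $b_i=H(a_i)$, and put*

$$\underline{\phi}_r(x)=\max_{0\le i\le r-1}\,(a_ix+b_i).$$

*Then there are points $x_1<\tilde x_1<x_2<\cdots<\tilde x_{r-2}<x_{r-1}$ for which the following hold.*

*(a) The function $\underline{\phi}_r$ equals $0$ on $(-\infty,x_1]$, equals $a_ix+b_i$ on $[x_i,x_{i+1}]$ for $i=1,\ldots,r-2$, and equals $x$ on $[x_{r-1},\infty)$.*

*(b) For $i=1,\ldots,r-2$, the segment $a_ix+b_i$ is tangent to $\phi$ at $\tilde x_i$.*

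*(c) We have $0\le\phi-\underline{\phi}_r\le\epsilon$, and the value $\epsilon$ is taken exactly at $x_1,\ldots,x_{r-1}$.*

*(d) If $g$ is a maximum of at most $r$ affine functions and $0\le\phi-g\le\epsilon$, then $g=\underline{\phi}_r$.*

*(e) For all $i$, $a_i+a_{r-1-i}=1$ and $b_i=b_{r-1-i}$.*

*In particular, $\underline{\phi}_r$ is the unique best $r$-term PWL convex lower approximation of $\phi$, and its error is $\epsilon$.*

We prove this in Appendix A.1.

### 3.3 The bivariate problem

The identity (1) now yields [HKB08, Corollary 1].

**Corollary 1.** *Let $r\ge 2$, and let $a_i$, $b_i$, and $\epsilon$ be as in Proposition 1. The functions*

$$\underline{h}_r(y_1,y_2)=\max_{0\le i\le r-1}\,(a_{r-1-i}\,y_1+a_i\,y_2+b_i),\qquad \overline{h}_r=\underline{h}_r+\epsilon$$

*are, respectively, the unique best $r$-term PWL convex lower and upper approximations of $\mathbf{lse}$ on $\mathbf{R}^2$.*

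We prove this in Appendix A.2.

## 4 Numerical examples

For $r=3$, symmetry forces $a_1=1/2$, so $b_1=\log 2$. The first break point is $x_1=-\log 4$, and $\epsilon=\phi(x_1)=\log(5/4)\approx 0.223$.

For $r=4$, the slopes are $0,a,1-a,1$, and the first two break points are $-H(a)/a$ and $0$. Equating the errors at these points gives

$$\log\bigl(1+e^{-H(a)/a}\bigr)=\log 2-H(a).$$

The solution in $(0,1/2)$ is $a\approx 0.271$, with $H(a)\approx 0.584$ and $\epsilon\approx 0.109$. Both cases agree with [HKB08, Table 1].

## 5 Conclusions

The best $r$-term PWL convex bounds on the two-term log-sum-exp function are obtained by dividing $[0,1]$ into $r-1$ intervals with equal entropy gaps. The division points are the slopes of $\underline{\phi}_r$, and their entropies are its intercepts. The proof rests on two lemmas, which use only the continuity and strict concavity of $H$.

## References

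[BV04] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[BY11] D. Bertsekas and H. Yu. A unifying polyhedral approximation framework for convex optimization. *SIAM Journal on Optimization*, 21(1):333–360, 2011.

[HKB08] K.-L. Hsiung, S.-J. Kim, and S. Boyd. Tractable approximate robust geometric programming. *Optimization and Engineering*, 9(2):95–118, 2008. Our numbering refers to the manuscript version.

[HR23] A. Hollender and A. Rubinstein. Envy-free cake-cutting for four agents. arXiv:2311.02075, 2023.

[Law64] C. Lawson. Characteristic properties of the segmented rational minmax approximation problem. *Numerische Mathematik*, 6:293–301, 1964.

[Liu24] S. Liu. Optimal breakpoint selection method for piecewise linear approximation. arXiv:2407.21081, 2024.

[MNSS89] G. Meinardus, G. Nürnberger, M. Sommer, and H. Strauss. Algorithms for piecewise polynomials and splines with free knots. *Mathematics of Computation*, 53:235–247, 1989.

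[Rot92] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[RTPH13] R. Rossi, S. A. Tarim, S. Prestwich, and B. Hnich. Piecewise linear approximations of the standard normal first order loss function. arXiv:1307.1708, 2013.

[SBH18] A. Saab, E. Burnell, and W. Hoburg. Robust designs via geometric programming. arXiv:1808.07192, 2018.

[SS17] E. Segal-Halevi and B. Sziklai. Resource-monotonicity and population-monotonicity in connected cake-cutting. arXiv:1703.08928, 2017.

## A Proofs

### A.1 Proof of Proposition 1

The first lemma says that lowering a chord increases its distance from $H$.

**Lemma 1.** *Let $0\le p<q\le 1$, and let $L$ be affine with $L(p)\le H(p)$ and $L(q)\le H(q)$. Then*

$$\max_{[0,1]}\,(H-L)\ge\Delta(p,q),$$

*with equality if and only if $L=C_{p,q}$.*

*Proof.* If $L=C_{p,q}$, this is (5). Otherwise the affine function $C_{p,q}-L$ is nonnegative at $p$ and $q$, and positive at one of them. It is then positive on $(p,q)$, where the maximum in (5) is attained. □

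It follows that the gap is strictly monotone:

$$[p,q]\subsetneq[p',q']\subseteq[0,1]\quad\Longrightarrow\quad\Delta(p,q)<\Delta(p',q'). \tag{6}$$

For $p=q$ this is the positivity in (5). For $p<q$, apply Lemma 1 to $L=C_{p',q'}$, which is at most $H$ at both $p$ and $q$, and strictly less at one of them.

**Lemma 2.** *For each $n\ge 1$, there is a strictly increasing $n$-partition $a$ whose gaps all have the same value $\epsilon$. Every other $n$-partition has a gap greater than $\epsilon$.*

*Proof.* Consider the $n$-partitions whose gaps satisfy

$$\Delta_1\le\Delta_2\le\cdots\le\Delta_n. \tag{7}$$

They form a compact set, which contains $(0,\ldots,0,1)$. Choose $a$ in this set with $a_0+\cdots+a_n$ as large as possible.

Suppose $\Delta_i<\Delta_{i+1}$ for some $i$. Then $a_i<a_{i+1}$, and by continuity we can increase $a_i$ slightly while keeping both of these inequalities. By (6) this raises $\Delta_i$ and lowers $\Delta_{i+1}$, and no other gap changes. So (7) still holds, contrary to the choice of $a$. Hence all gaps have the same value $\epsilon$. Some interval has positive length, so $\epsilon>0$, and therefore every interval has positive length.

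Now let $c\ne a$ be an $n$-partition. If $c_i>a_i$ for some $i$, the least such $i$ gives $[c_{i-1},c_i]\supsetneq[a_{i-1},a_i]$. If $c_i<a_i$ for some $i$, the greatest such $i$ gives $[c_i,c_{i+1}]\supsetneq[a_i,a_{i+1}]$. In either case $c$ has a gap greater than $\epsilon$, by (6). □

To prove the proposition, take $a$ and $\epsilon$ from Lemma 2 with $n=r-1$. The last paragraph of that proof applies to any partition with equal gaps. So $a$ is the only one, since of two such partitions each would have the larger gap.

*Parts (a), (b), and (c).* Write $\ell_i(x)=a_ix+b_i$, so that $\ell_0(x)=0$, $\ell_n(x)=x$, and $\ell_i\le\phi$. For $i=1,\ldots,n$, let $(x_i,w_i)$ be the point where $\ell_{i-1}$ and $\ell_i$ cross. The function $L_{x_i,w_i}$ takes the values $H(a_{i-1})$ and $H(a_i)$ at $a_{i-1}$ and $a_i$, so it is the chord $C_{a_{i-1},a_i}$. Comparing (4) with (5) gives

$$\phi(x_i)-w_i=\epsilon,\qquad a_{i-1}<\phi'(x_i)<a_i. \tag{8}$$

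For $0<i<n$, the line $\ell_i$ is tangent to $\phi$ at the point $\tilde x_i$ where $\phi'(\tilde x_i)=a_i$, by (2). Since $\phi'$ is increasing, (8) gives $x_i<\tilde x_i<x_{i+1}$. This proves (b) and the ordering of the points. Part (a) follows, because

$$\ell_i(x)-\ell_{i-1}(x)=(a_i-a_{i-1})(x-x_i).$$

By (8), the nonnegative function $\phi-\underline{\phi}_r$ equals $\epsilon$ at each $x_i$. It is strictly increasing on $(-\infty,x_1]$, strictly convex on each $[x_i,x_{i+1}]$, and strictly decreasing on $[x_n,\infty)$. It is therefore less than $\epsilon$ everywhere else, which proves (c).

*Part (d).* Discard redundant terms of $g$, and list its segments from left to right as $c_ix+d_i$, $i=0,\ldots,m$. Here $m\le n$ and $c_0<\cdots<c_m$. Since $\phi-g$ is bounded, $c_0=0$ and $c_m=1$. By (3), $d_i\le H(c_i)$.

For $1\le i\le m$, let $(z,g(z))$ be the point where segments $i-1$ and $i$ meet. The function $L=L_{z,g(z)}$ satisfies $L(c_{i-1})=d_{i-1}$ and $L(c_i)=d_i$. Lemma 1 and (4) give

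$$\Delta(c_{i-1},c_i)\le\max_{[0,1]}\,(H-L)=\phi(z)-g(z)\le\epsilon. \tag{9}$$

Setting $c_i=1$ for $m<i\le n$, we obtain an $n$-partition with no gap greater than $\epsilon$. By Lemma 2, $c=a$, and $m=n$ because $a$ is strictly increasing. The left side of (9) is now $\epsilon$, so equality holds throughout. By Lemma 1 each $L$ is the corresponding chord, so $d_i=H(a_i)=b_i$ for all $i$. Thus $g=\underline{\phi}_r$.

*Part (e).* Since $H(1-s)=H(s)$, all gaps of the partition $(1-a_n,\ldots,1-a_0)$ equal $\epsilon$. By Lemma 2 this partition is $a$. Hence $a_i+a_{n-i}=1$ and $b_i=b_{n-i}$. □

### A.2 Proof of Corollary 1

This is the reduction of [HKB08, Appendix E.2], in shortened form. By (e),

$$\underline{h}_r(y_1,y_2)=y_1+\underline{\phi}_r(y_2-y_1).$$

By (a), (c), and (1), $\underline{h}_r$ is an $r$-term PWL convex function with $0\le\mathbf{lse}-\underline{h}_r\le\epsilon$.

Let $h$ be any maximum of at most $r$ affine functions with $0\le\mathbf{lse}-h\le\epsilon$. Each of its terms $\alpha y_1+\beta y_2+\gamma$ satisfies

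$$(\alpha+\beta)t+\gamma\le\mathbf{lse}(t,t)=t+\log 2\quad\text{for all } t\in\mathbf{R},$$

so $\alpha+\beta=1$. Hence $h(y_1,y_2)=y_1+g(y_2-y_1)$, where $g$ is a maximum of at most $r$ affine functions and, by (1), $0\le\phi-g\le\epsilon$. Part (d) gives $h=\underline{h}_r$. So every other $r$-term PWL convex lower approximation has error greater than $\epsilon$.

Finally, $0\le u-\mathbf{lse}\le\epsilon$ holds if and only if $0\le\mathbf{lse}-(u-\epsilon)\le\epsilon$. Thus $\underline{h}_r+\epsilon$ is the only $r$-term PWL convex upper approximation with error at most $\epsilon$, and is the unique best one. □
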